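# Overlapping Windows as a Codebook: A Zador Theorem for the ROBE Array and $D\times$ Less Memory at Equal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROBE array of Desai, Chou and Shrivastava represents an embedding as a window of $D$ consecutive entries in a circular array of $m$ numbers. The array has $m$ windows, while an ordinary codebook of the same size has only $m/D$ rows. We ask how many freely placed codewords these overlapping windows are worth when each token may choose its offset.

For every distribution with a density and a moment of order above two, we find the exact asymptotic distortion of the best array. Its windows are worth $e^{-\Delta}m$ codewords, where $\Delta$ is the Rényi divergence of order $1+2/D$ from Zador's optimal point density to the set of stationary densities. A finite-difference layer placed after the lookup makes $\Delta$ arbitrarily small, so $m$ numbers do the work of $mD$.

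For a table of $N$ stationary random rows stored in $sN$ numbers, with $s$ not an integer, overlap improves the error from order $N^{-2/D}$ to order $N^{-2/(D-\lfloor s\rfloor)}$. For standard Gaussian rows, $O(K+D)$ numbers match the best $K$-codeword quantizer for every $K$ and $D$.

## 1 Introduction

An embedding table stores a vector in $\mathbb R^D$ for each of $N$ tokens. The Random Offset Block Embedding array (ROBE) [1] replaces the table by one circular array. A token reads $D$ consecutive entries, starting at a hashed offset. Offsets need not be multiples of $D$, so two embeddings can overlap in part.

**The value of overlap is not understood.** The analysis in [1] concerns inner products under random hashing. It does not say which sets of vectors an array can represent. Tsang and Ahle [2] report that, for large models, ROBE performs almost identically to concatenating non-overlapping blocks.

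**Random offsets cannot approximate a given table.** Once the offsets are fixed, the representable tables form a subspace of dimension at most $m$. For an independent standard Gaussian table, the best array therefore misses at least a fraction $1-m/(ND)$ of the expected squared norm.

**Chosen offsets turn the array into a quantizer.** Assignments of tokens to rows can be learned [2, 3]. If the same is done with ROBE offsets, the array becomes a codebook with $m$ codewords and one free number per codeword. A parameter count suggests that it is worth $m/D$ ordinary codewords. A codeword count suggests $m$.

**How many codewords is a ROBE array worth?**

**(1) There is an exact asymptotic formula.** The answer is $\kappa m/D$, where the *gain* $\kappa\in[1,D]$ solves an explicit convex problem. Both endpoints occur (Theorem 1).

**(2) With a linear layer, the codeword count is right.** One family of matrices brings the gain arbitrarily close to $D$ for every distribution covered by Theorem 1 (Theorem 2).

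**(3) At a fixed compression ratio, overlap changes the error exponent.** The exponent is a staircase function of the memory per token (Theorem 3).

**(4) For standard Gaussian rows, no limit is needed.** The saving is of order $D$ whenever the codebook has at least $D$ codewords (Theorem 4).

**Our approach:** In a good $m$-point codebook, neighbours are about $m^{-1/D}$ apart. To chain codewords, the last $D-1$ coordinates of one must equal the first $D-1$ of the next. This is a matching problem in dimension $D-1$, where the spacing is the much smaller $m^{-1/(D-1)}$. Chaining is therefore almost free, provided prefixes and suffixes have the same distribution.

**Caveat:** Chosen offsets take $\log_2 m$ bits per token, just as cluster labels take $\log_2K$. Our savings concern the codebook. Theorems 1–3 are asymptotic with $D$ fixed, so they are most relevant to small blocks. We measure reconstruction error and report no experiments.

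## 2 Related Work

### 2.1 Unconstrained codebooks

**(1) High-resolution theory:** Zador's theorem gives the exact asymptotic distortion of the best $K$-point codebook [4, 5]. The distortion associated with a prescribed point density is also classical [6, 7], and the first step of our lower bound follows those arguments. What we determine is which point densities an array can realize, and that it realizes them with no loss in the constant.

**(2) Finite block length:** The score used in Analysis 4 is the standard information density; see [8]. The half-logarithm correction that appears there is classical for unconstrained codes [9, 10].

### 2.2 Overlapping codebooks

**(1) Speech and images:** Overlapping codewords were used in CELP speech coding [11]. Learned versions appear as image epitomes [12].

**(2) Random databases:** The closest theoretical work we know is by Gioran and Kontoyiannis [13]. For finite-alphabet memoryless sources, they show that the windows of an i.i.d. database reach the rate–distortion function as the block length grows. They also note the resulting memory saving. Their guarantee allows a slack in rate, so it does not compare the database with the best codebook to within a factor $D$ in size. For continuous sources, Theorem 1 makes this comparison to within $1+o(1)$, and Theorem 4 to within a universal constant.

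**(3) Discrete analogues:** De Bruijn covering codes [14] and approximate superstrings [15] are finite-alphabet relatives of our problem. Spelling a string along an Euler circuit goes back to de Bruijn and Good [16].

## 3 The ROBE Array as a Quantizer

### 3.1 ROBE-D with chosen offsets

Let $m\ge D\ge2$. The windows of a circular array $\mathcal M\in\mathbb R^m$ are
$$W_j=(\mathcal M_j,\dots,\mathcal M_{j+D-1}),\qquad j\in\mathbb Z_m .$$
As in the experiments of [1], no sign hash is used. For a random row $X$ with law $\mu$, define
$$R_m(\mu)=\inf_{\mathcal M}\mathbb E\min_j\|X-W_j\|^2,\qquad V_K(\mu)=\inf_{|\mathcal C|\le K}\mathbb E\min_{y\in\mathcal C}\|X-y\|^2 .$$
The norm is arbitrary in Theorem 1. Elsewhere it is the Euclidean norm $|\cdot|$. An array has $m$ windows and can hold $\lfloor m/D\rfloor$ arbitrary vectors, so
$$V_m\le R_m\le V_{\lfloor m/D\rfloor}.$$

### 3.2 ROBE-Z with chosen offsets

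In ROBE-Z, a row is cut into $D/Z$ chunks, each with its own offset. The Euclidean distortion is then $(D/Z)R_m(\bar\mu)$, where $\bar\mu$ is the average of the chunk laws on $\mathbb R^Z$. It is therefore enough to study ROBE-D.

### 3.3 ROBE followed by a linear layer

For an invertible matrix $A$, let $R^A_m(\mu)$ be the best distortion with codewords $AW_j$. A lookup is still one contiguous read. If the embedding feeds only a linear layer, then $A$ can be merged into that layer.

## 4 Theoretical Considerations

Put $a=2/D$. We use the following form of Zador's theorem [5, Theorem 6.2 and Remark 6.3]. Let $\mu$ be a finite measure with a finite moment of some order above two, and let $p$ be the density of its absolutely continuous part. Then
$$\lim_{K\to\infty}K^aV_K(\mu)=Q\,\Phi(p),\qquad \Phi(p)=\Big(\int p^{1/(1+a)}\Big)^{1+a}<\infty, \tag{1}$$
where $Q=\inf_K K^aV_K(\mathrm{Unif}[0,1]^D)>0$.

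Call a probability law *admissible* if it has such a moment and $\int p>0$. Its optimal point density $\lambda_*$ is the probability density proportional to $p^{1/(1+a)}$. All proofs are in the Appendix.

### 4.1 The exact value of overlap

The *prefix* of a vector is its first $D-1$ coordinates, and its *suffix* is its last $D-1$. A law is *stationary* if its prefix and suffix have the same distribution. Let $\mathcal S$ be the set of stationary probability densities on $\mathbb R^D$.

**Theorem 1.** *For every admissible $\mu$ and every norm,*
$$\lim_{m\to\infty}m^aR_m(\mu)=Q\,J,\qquad J=\inf_{\lambda\in\mathcal S}\int_{p>0} p\,\lambda^{-a}.$$
*Equivalently, $R_m\sim V_{\lfloor\kappa m/D\rfloor}$, where*
$$\kappa=De^{-\Delta},\qquad \Delta=\inf_{\lambda\in\mathcal S}\frac1a\ln\int_{p>0}\lambda_*^{1+a}\lambda^{-a}.$$
*If $\tau$ is the total variation distance between the prefix and suffix laws of $\lambda_*$, then*
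$$\frac{D}{1+(D-1)\tau}\le\kappa\le De^{-\tau^2/2}. \tag{2}$$
*In particular, $R_m\sim V_m$ if and only if $\lambda_*$ is stationary.*

The last condition holds whenever the coordinates of $X$ are i.i.d. or exchangeable.

**Intuition:** The suffix of each window is the prefix of the next, so the windows of any array have a stationary empirical law. The theorem says that this is the only constraint that survives in the limit. In particular, overlap does not force worse cell shapes. The constant $Q$ is unchanged, although its value is unknown in most dimensions.

### 4.2 A linear layer removes the constraint

The quantity $R_m^A(\mu)$ equals $R_m$ for the law of $A^{-1}X$ and the norm $|A\,\cdot|$. This change of variables leaves $V_K$ unchanged, so Theorem 1 assigns a gain $\kappa_A$ to each $A$. For $\eta>0$, define the finite-difference matrix $A_\eta$ by
$$(A_\eta w)_k=\eta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj w_j,\qquad 0\le k<D .$$

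**Theorem 2.** *(a) For every admissible $\mu$, we have $\kappa_{A_\eta}\to D$ as $\eta\to0$. Hence $\inf_AR_m^A(\mu)\sim V_m(\mu)$.*

*(b) If $\mu$ is a centred nondegenerate Gaussian, some orthogonal $A$ has $\kappa_A=D$.*

**Intuition:** Read the array as a function sampled at spacing $\eta$. A codeword lists its value and its first $D-1$ discrete derivatives, as in delay-coordinate embedding [17]. One step along the array barely changes the first $D-1$ entries of this list, and leaves the last one free.

The matrix $A_\eta$ is ill-conditioned for small $\eta$, but the gain does not come from hiding digits in real numbers. For any fixed $A$, rounding the array to multiples of $m^{-1/D}/\ln m$ changes the distortion only by a factor $1+o(1)$.

### 4.3 Finite tables at a fixed compression ratio

**Theorem 3.** *Let $\mu_N$ be the empirical law of $N$ independent rows drawn from a bounded stationary density with bounded support. Fix a non-integer $s\in(1,D)$ and let $m=\lfloor sN\rfloor$. As $N\to\infty$,*
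$$\mathbb E\,R_m(\mu_N)=\Theta\big(N^{-2/(D-\lfloor s\rfloor)}\big),\qquad \mathbb E\,V_{\lfloor m/D\rfloor}(\mu_N)=\Theta\big(N^{-2/D}\big).$$

**Intuition:** Clustering saves memory by merging rows that are close in all $D$ coordinates. An array lets each row keep $\lfloor s\rfloor$ new numbers, so the row needs a close partner only in the other $D-\lfloor s\rfloor$.

### 4.4 Every dimension and every codebook size

**Theorem 4.** *There is a universal constant $C$ such that, for $\mu=\mathcal N(0,I_D)$ and all $K$ and $D$,*
$$m\ge C(K+D)\quad\Longrightarrow\quad R_m(\mu)\le V_K(\mu).$$

This order is optimal. We have $m\ge D$ by definition, and $m\ge K$ is necessary because $V_K$ is strictly decreasing.

**Intuition:** A typical Gaussian row is nearly orthogonal to its own shifts. Overlapping windows therefore give it nearly independent chances of a match.

## 5 Comparison with Baselines

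### 5.1 Memory at equal distortion

| Rows | Regime | Ordinary codebook | ROBE array |
|---|---|---|---|
| Admissible | $K\to\infty$ | $KD$ | $(1+o(1))KD/\kappa$ |
| Admissible and exchangeable | $K\to\infty$ | $KD$ | $(1+o(1))K$ |
| Admissible, with a linear layer | $K\to\infty$ | $KD$ | $(1+o(1))K$ |
| Standard Gaussian | all $K,D$ | $KD$ | $\Theta(K+D)$ |

### 5.2 Two worked examples

**No gain.** Suppose the $D$ coordinates of $X$ lie in $D$ disjoint intervals. A stationary $\lambda$ has equal one-dimensional marginals, so it gives the product of these intervals mass at most $1/D$. By Jensen's inequality $\Delta\ge\ln D$, and so $\kappa=1$.

**Partial gain.** Let $X$ be uniform on $[0,1]\times[0,b]$ with $b>1$. Let $\lambda$ give mass $u$ to the unit square and mass $w$ to the rest of the rectangle. Stationarity forces $\lambda(y_2\le1<y_1)=\lambda(y_1\le1<y_2)$, so $u+2w\le1$. By Cauchy–Schwarz,
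$$\int p/\lambda\ge\frac1b\Big(\frac1u+\frac{(b-1)^2}{w}\Big)\ge\frac{(1+\sqrt2(b-1))^2}{b}.$$
A symmetric, piecewise constant $\lambda$ attains equality. Hence $\kappa=2b^2/(1+\sqrt2(b-1))^2$, which falls from $2$ to $1$ as $b$ grows.

## 6 Conclusion

When offsets can be chosen, stationarity is the only asymptotic cost of overlapping codewords, and a linear layer makes that cost arbitrarily small. An array then needs about one number per codeword. We leave open whether Theorem 4 extends to other distributions, and whether training that alternates with reassignment, as in [2], finds such arrays.

## References

[1] A. Desai, L. Chou, A. Shrivastava. Random Offset Block Embedding Array (ROBE) for CriteoTB benchmark MLPerf DLRM model. arXiv:2108.02191.

[2] H. L.-H. Tsang, T. D. Ahle. Clustering the sketch: dynamic compression for embedding tables. NeurIPS 2023.

[3] B. Ghaemmaghami et al. Learning to collide: recommendation system model compression with learned hash functions. arXiv:2203.15837.

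[4] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory*, 1982.

[5] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[6] J. Bucklew. Two results on the asymptotic performance of quantizers. *IEEE Trans. Inf. Theory*, 1984.

[7] G. Bouchitté, C. Jimenez, M. Rajesh. Asymptotique d'un problème de positionnement optimal. *C. R. Math.*, 2002.

[8] V. Kostina, S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2012.

[9] A. Wyner. Communication of analog data from a Gaussian source over a noisy channel. *Bell Syst. Tech. J.*, 1968.

[10] Z. Zhang, E.-H. Yang, V. Wei. The redundancy of source coding with a fidelity criterion, I. *IEEE Trans. Inf. Theory*, 1997.

[11] W. Kleijn, D. Krasinski, R. Ketchum. Fast methods for the CELP speech coding algorithm. *IEEE Trans. ASSP*, 1990.

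[12] N. Jojic, B. Frey, A. Kannan. Epitomic analysis of appearance and shape. ICCV 2003.

[13] C. Gioran, I. Kontoyiannis. Lossy compression in near-linear time via efficient random codebooks and databases. arXiv:0904.3340.

[14] F. Chung, J. Cooper. De Bruijn cycles for covering codes. *Random Structures & Algorithms*, 2004.

[15] E.-H. Yang, Z. Zhang. The shortest common superstring problem: average case analysis for both exact and approximate matching. *IEEE Trans. Inf. Theory*, 1999.

[16] N. G. de Bruijn. A combinatorial problem. *Proc. KNAW*, 1946. I. J. Good. Normal recurring decimals. *J. London Math. Soc.*, 1946.

[17] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.

## Appendix

### A.1 Packing vectors into a string

A string of length at most $m$ can be padded to an array of size $m$ without losing any window. It is therefore enough to construct strings.

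**Lemma 1.** *Let $1\le k<D$, and let $\mathcal C$ be a multiset of $N$ vectors in $\mathbb R^D$. For $u\in\mathbb R^{D-k}$, let $\mathrm{out}(u)$ count the vectors that begin with $u$, and let $\mathrm{in}(u)$ count those that end with $u$. Suppose both vanish outside a fixed set of size $n_0$, and put $\mathcal I=\sum_u|\mathrm{out}(u)-\mathrm{in}(u)|$.*

*(a) Some string of length at most $kN+D(n_0+\mathcal I)$ has every vector of $\mathcal C$ as a window.*

*(b) If $\mathcal C$ is a union of independent random multisets, each of size at most $B$, then*
$$\mathbb E\sum_u|\mathrm{out}(u)-\mathbb E\,\mathrm{out}(u)|\le\sqrt{n_0BN},$$
*and likewise for $\mathrm{in}$.*

*Proof.* (a) View each vector as an edge from its first $D-k$ coordinates to its last $D-k$. Add $\mathcal I/2$ dummy edges to balance all degrees. Each of the at most $n_0$ components now has an Euler circuit. Cutting each circuit once and deleting the dummy edges leaves at most $n_0+\mathcal I/2$ trails. A trail of $r$ edges spells a string of length $kr+D-k$. Concatenate these strings.

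(b) Each multiset contributes between $0$ and $B$ to $\mathrm{out}(u)$, so $\operatorname{Var}\mathrm{out}(u)\le B\,\mathbb E\,\mathrm{out}(u)$. Sum the standard deviations and apply Cauchy–Schwarz. ∎

### A.2 Analysis 1: The exact constant (Theorem 1)

Integrands are taken to be zero where $p=0$. Since $p=\Phi(p)\lambda_*^{1+a}$, we have $J=\Phi(p)e^{a\Delta}$. By (1), the two forms of the theorem are equivalent.

**The bounds (2).** Let $f$ and $g$ be the prefix and suffix densities of $\lambda_*$. If $\tau=0$, put $\lambda_0=\lambda_*$. Otherwise, draw independent $U\sim(g-f)_+/\tau$ and $U'\sim(f-g)_+/\tau$. Let $\pi_1,\dots,\pi_{D-1}$ be the densities of the $D-1$ windows of the concatenation $UU'$, and put
$$\lambda_0=\frac{\lambda_*+\tau\sum_i\pi_i}{1+(D-1)\tau}.$$
The prefix marginal of the numerator minus its suffix marginal telescopes to
$$f-g+(g-f)_+-(f-g)_+=0 .$$
Thus $\lambda_0\in\mathcal S$. Since $\lambda_*\le(1+(D-1)\tau)\lambda_0$, we get $\Delta\le\ln(1+(D-1)\tau)$ and $\int p\lambda_0^{-a}<\infty$.

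Conversely, every $\lambda\in\mathcal S$ is at total variation distance at least $\tau/2$ from $\lambda_*$. The inequalities of Jensen and Pinsker give
$$\frac1a\ln\int\lambda_*^{1+a}\lambda^{-a}\ge\mathrm{KL}(\lambda_*\|\lambda)\ge\tau^2/2 .$$

**Lower bound.** Take arrays along a subsequence on which $m^a$ times the distortion tends to $\liminf m^aR_m$. The empirical laws of their windows are stationary, because the arrays are circular. Pass to a subsequence on which these laws converge weakly on the compact space $[-\infty,\infty]^D$. The limit $\Lambda$ is stationary. Let $\lambda$ be the density of the absolutely continuous part of $\Lambda$ on $\mathbb R^D$.

*Step 1: $\liminf m^aR_m\ge Q\int p\lambda^{-a}$.* Fix $\varepsilon>0$. Let $\mathcal C_m$ consist of the windows together with the lattice $(\varepsilon m)^{-1/D}\mathbb Z^D$. The functions $g_m=m^a\operatorname{dist}(\cdot,\mathcal C_m)^2$ are uniformly bounded. Along a further subsequence they converge weak-\* in $L^\infty$ to some $g_\infty$.

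Let $T$ be a closed cube and $T^\beta$ its closed $\beta$-neighbourhood. For large $m$, every point of $T$ has its nearest codeword in $T^\beta$. By weak convergence, that set contains at most $m(\Lambda(T^\beta)+\varepsilon|T^\beta|+o(1))$ codewords. Using the definition of $Q$, and then letting $\beta\to0$, we obtain
$$\frac1{|T|}\int_Tg_\infty\ge Q\Big(\frac{\Lambda(T)}{|T|}+\varepsilon\Big)^{-a}.$$
Lebesgue's differentiation theorem gives $g_\infty\ge Q(\lambda+\varepsilon)^{-a}$ almost everywhere. As $p\in L^1$,
$$\liminf m^aR_m\ge\int p\,g_\infty\ge Q\int p(\lambda+\varepsilon)^{-a}.$$
Now let $\varepsilon\to0$.

*Step 2: $\int p\lambda^{-a}\ge J$.* Draw a vector from $\Lambda$ and clip each coordinate to $[-j,j]$. Add independent uniform noise on $[-1/j,1/j]$ to each coordinate. The result has a density $\lambda_j\in\mathcal S$. For fixed $x$ and large $j$,
$$\lambda_j(x)=(j/2)^D\Lambda\big(x+[-1/j,1/j]^D\big),$$
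so $\lambda_j\to\lambda$ almost everywhere. By dominated convergence, with dominating function $p(\varepsilon\lambda_0)^{-a}$,
$$J\le\lim_{j\to\infty}\int p\big((1-\varepsilon)\lambda_j+\varepsilon\lambda_0\big)^{-a}\le(1-\varepsilon)^{-a}\int p\lambda^{-a}.$$
Letting $\varepsilon\to0$ completes the lower bound.

**Upper bound.** Fix $\lambda\in\mathcal S$ with $\int p\lambda^{-a}<\infty$, and fix $\varepsilon\in(0,1)$. Put
$$\Omega=[-L,L]^D,\qquad f=\big(\min(\lambda,L)+L^{-D-1}\big)\mathbf 1_\Omega,\qquad G=\Omega\cap\{\lambda\le L\}.$$
Choose $L$ so large that $\|f-\lambda\|_1\le\varepsilon$ and $\Phi(p\mathbf 1_{G^c})\le\varepsilon^{1+a}$. Note that $f\ge\lambda$ on $G$. Below, $n\to\infty$ with these choices fixed.

*Step 1: a random codebook.* Let $\gamma=n^{-1/D}/\ln n$. Cut $\Omega$ into congruent cubes of side $\ell\sim n^{-1/D}(\ln n)^D$. For each cube $T$, put $k_T=\lceil n\int_Tf\rceil$. Uniformly in $T$, this is $\Theta((\ln n)^{D^2})$.

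Take an optimal $k_T$-point codebook for the uniform law on $T$. Translate it by a uniform vector in $[0,\ell)^D$ and reduce it modulo $\ell$ into $T$. Do this independently for each cube, and let $\mathcal C$ be the union.

Each point of $\mathcal C$ is uniform in its cube. So $\mathcal C$ has intensity $nf_n$, where $f_n=k_T/(n\ell^D)$ on $T$. We have $f_n\to f$ almost everywhere and in $L^1$, and $f_n\ge L^{-D-1}$ on $\Omega$. In particular, $|\mathcal C|\le(1+\varepsilon+o(1))n$.

Round every coordinate down to a multiple of $\gamma$ to obtain $\mathcal C'$. Let $\mathcal F$ be a $\gamma$-net of the faces of all the cubes, with $|\mathcal F|=O(\ell^{-1}\gamma^{1-D})=O(n/\ln n)$.

*Step 2: its distortion.* For $x\in T$, let $r(x)$ be the distance from $x$ to the $\ell$-periodic extension of $\mathcal C\cap T$. Averaging over the translation and using (1) for the uniform law gives, uniformly in $x$,
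$$\mathbb E\,r(x)^2\le(Q+o(1))\,\ell^2k_T^{-a}=(Q+o(1))(nf_n(x))^{-a}.$$
The segment from $x$ to its nearest periodic point either ends in $T$ or crosses a face. Hence $\operatorname{dist}(x,\mathcal C'\cup\mathcal F)\le r(x)+O(\gamma)$. Since $\gamma^2=o(n^{-a})$, dominated convergence gives
$$\limsup_n n^a\,\mathbb E\int_Gp\operatorname{dist}(\cdot,\mathcal C'\cup\mathcal F)^2\le Q\int p\lambda^{-a}. \tag{3}$$

*Step 3: its length.* Apply Lemma 1 to $\mathcal C'$ with $k=1$, $n_0=O(\gamma^{1-D})$ and $B=\max_Tk_T$. The value $\mathbb E\,\mathrm{out}(u)$ is the integral of $nf_n$ over the vectors whose prefix rounds to $u$. The same holds for $\mathbb E\,\mathrm{in}(u)$ and suffixes. With $\lambda$ in place of $f_n$, these two integrals are equal by stationarity. Therefore
$$\sum_u|\mathbb E\,\mathrm{out}(u)-\mathbb E\,\mathrm{in}(u)|\le2n\|f_n-\lambda\|_1\le(2\varepsilon+o(1))n .$$
Also $\sqrt{n_0B|\mathcal C|}=o(n)$. So, with probability $1-o(1)$, the multiset $\mathcal C'$ fits in a string of length $(1+\varepsilon+2D\varepsilon+o(1))n$.

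By Markov's inequality, the integral in (3) is at most $1+\varepsilon$ times its mean with probability at least $\varepsilon/(1+\varepsilon)$. For large $n$ we can fix an outcome with both properties.

*Step 4: the remainder.* Append $\mathcal F$ and an optimal $\lfloor\varepsilon n\rfloor$-point codebook for the measure $\mu-p\mathbf 1_G\,dx$, at $D$ entries per point. By (1), this measure contributes distortion at most $(Q\varepsilon+o(1))n^{-a}$. For large $n$, the total length is at most $(1+4D\varepsilon)n$. Taking $n=\lfloor m/(1+4D\varepsilon)\rfloor$ gives
$$\limsup_m m^aR_m\le(1+4D\varepsilon)^a\,Q\Big((1+\varepsilon)\int p\lambda^{-a}+\varepsilon\Big).$$
Let $\varepsilon\to0$ and take the infimum over $\lambda$. ∎

### A.3 Analysis 2: The linear layer (Theorem 2)

Let $Y\sim\lambda_*$. The optimal point density for $A^{-1}X$ is the density of $w=A^{-1}Y$. By (2), it suffices to bound the total variation distance $\tau$ between the prefix and suffix laws of $w$.

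(a) Let $A=A_\eta$, and let $A'$ be the same matrix in dimension $D-1$. The recursion for finite differences gives
$$A'(w_0,\dots,w_{D-2})=(Y_k)_{k\le D-2},\qquad A'(w_1,\dots,w_{D-1})=(Y_k+\eta Y_{k+1})_{k\le D-2}.$$
These are the prefixes of $Y$ and of $Y+\eta SY$, where $S$ is the nilpotent shift matrix. Since $A'$ is invertible and $\det(I_D+\eta S)=1$,
$$\tau\le\tfrac12\big\|\lambda_*-\lambda_*\circ(I_D+\eta S)^{-1}\big\|_1 .$$
This tends to $0$ with $\eta$, as one sees by approximating $\lambda_*$ in $L^1$ by continuous functions of compact support. The last claim of (a) follows because $R_m^A\ge V_m$ for every $A$.

(b) If $\mu=\mathcal N(0,\Sigma)$, then $Y\sim\mathcal N(0,(1+a)\Sigma)$. Every list of $D$ real numbers is the spectrum of a real symmetric Toeplitz matrix (H. J. Landau, *J. Amer. Math. Soc.* 7, 1994). So some orthogonal $A$ makes $A^{\top}\Sigma A$ Toeplitz. The prefix and suffix of $w$ are then centred Gaussians with the same covariance, and $\tau=0$. ∎

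### A.4 Analysis 3: Finite tables (Theorem 3)

Let $k=\lfloor s\rfloor$. Constants here may depend on $s$, $D$ and the density.

**Upper bound.** Round all entries down to multiples of $\gamma=bN^{-1/(D-k)}$. Apply Lemma 1 with $B=1$ and $n_0=O(Nb^{k-D})$. By stationarity, the first and the last $D-k$ coordinates of a row have the same law. Hence $\mathbb E\,\mathrm{out}=\mathbb E\,\mathrm{in}$ and $\mathbb E\,\mathcal I\le2\sqrt{n_0N}$.

Choose the constant $b$ so large that $D(n_0+2\sqrt{n_0N})\le(s-k)N/2$. Changing one row changes $\mathcal I$ by at most $4$. By McDiarmid's inequality, the string has length at most $m$ except with probability $e^{-\Omega(N)}$. When it does, the distortion is at most $D\gamma^2$. Otherwise the zero array gives distortion $O(1)$.

**Lower bound.** Let $r=cN^{-1/(D-k)}$. Call row $i$ *isolated* if, for all $j\ne i$ and $0\le g\le k$, its last $D-g$ coordinates are at distance at least $r$ from the first $D-g$ coordinates of row $j$. All marginal densities are bounded, so a row fails to be isolated with probability $O(Nr^{D-k})=O(c^{D-k})$.

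Take any array and any offsets, and order the rows cyclically by offset. The $N$ gaps sum to $m$. So at least $\theta N$ of them are at most $k$, where $\theta=1-s/(k+1)>0$.

If the gap from an isolated row $i$ to its successor $j$ is $g\le k$, their windows share $D-g$ entries. Their errors then satisfy $e_i+e_j\ge r$. Each row belongs to two consecutive pairs, so
$$\sum_ie_i^2\ge\tfrac14r^2\big(\theta N-\#\{\text{non-isolated rows}\}\big).$$
Take $c$ small and take expectations.

**Ordinary codebooks.** A grid gives $O(N^{-2/D})$. For the lower bound, order the rows by codeword. At least $(1-s/D)N$ consecutive pairs share a codeword, and the argument above applies with $g=0$ and $r=cN^{-1/D}$. ∎

### A.5 Analysis 4: Gaussian rows (Theorem 4)

Here $c$ and $C$ denote positive universal constants, and $X,G$ are standard Gaussian vectors. Assume $n\ge D\ge D_1$ for a large universal $D_1$. Put
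$$I=\ln n,\qquad d=n^{-2/D},\qquad\sigma^2=1-d,\qquad v=D\sigma^2 .$$
Then $\min(I,D/2)\le v\le\min(2I,D)$, so $v$ is large. Write $\varphi_t$ for the density of $\mathcal N(0,tI_D)$, and define the score
$$\iota(x,y)=\ln\frac{\varphi_d(x-y)}{\varphi_1(x)}=I+\frac{|x|^2}2-\frac{|x-y|^2}{2d}=I+\frac{2\langle x,y\rangle-\sigma^2|x|^2-|y|^2}{2d}. \tag{4}$$
A codebook has distortion $2d\,(I+D/2-\mathbb E\max_y\iota(X,y))$. It therefore suffices to compare expected maximum scores.

We use the Berry–Esseen theorem in the following form. After standardization, any nonconstant $\langle u,G\rangle-\beta|G|^2$ has a distribution function within $C/\sqrt D$ of the normal one. To see this, rotate $u$ to have equal coordinates. The variable is then a sum of $D$ i.i.d. quadratic polynomials in a standard normal, and their standardized third absolute moments are universally bounded.

**Lemma 2.** *Every codebook of size at most $K$, where $K\ge\sqrt n$, satisfies $\mathbb E\max_y\iota(X,y)\le\ln K-\frac12\ln v+C$.*

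*Proof.* We claim that, for every $y$ and every $t\ge I/4$,
$$\Pr(\iota(X,y)\ge t)\le Ce^{-t}/\sqrt v . \tag{5}$$
By a change of measure, this probability equals $\mathbb E[e^{-\xi};\xi\ge t]$, where
$$\xi=\iota(y+\sqrt d\,G,y)=I+|y|^2/2+\sqrt d\,\langle y,G\rangle-\sigma^2|G|^2/2 .$$
If $\sigma^2>1/100$ or $|y|^2>v/100$, then $\operatorname{Var}\xi=d|y|^2+\sigma^4D/2\ge v/200$. By Berry–Esseen, $\xi$ lies in any unit interval with probability at most $C/\sqrt v$. This gives (5).

Otherwise, a Gaussian integral gives
$$\mathbb E\,e^{2\iota(X,y)}=(1-\sigma^4)^{-D/2}e^{|y|^2/(1+\sigma^2)}\le e^{v/50}\le n^{1/25}.$$
The probability is then at most $e^{-2t}n^{1/25}\le e^{-t}n^{-1/5}$, which again gives (5).

Finally, take a union bound and integrate (5) from $t=\ln(K/\sqrt v)$, which is at least $I/4$. ∎

**Lemma 3.** *Let $W_1,\dots,W_n$ be the windows of a string of $n+D-1$ independent $\mathcal N(0,\sigma^2)$ entries, independent of $X$. Then $T=\max_j\iota(X,W_j)$ satisfies $\mathbb E\,T\ge t_0-C$, where $t_0=I-\frac12\ln v$.*

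*Proof when $n\le D^6$.* Here $I\le6\ln D$, $v=2I+O(I^2/D)$ and $1/d=1+O(I/D)$. Chi-square tails and a union bound give
$$\mathbb E\max_j|W_j|^2\le\sigma^2\big(D+C\sqrt{DI}\big)=2I+O(1).$$

Let $r_j=\sum_kX_kX_{k+j}$ and $r=\max(0,r_1,\dots,r_{D-1})$, so that $r\le|X|^2$. Since $\mathbb E\,r_j^4\le CD^2$, we have $\mathbb E\,r\le CD^{3/4}$. The inequality $\sqrt z\ge\sqrt D-|z-D|/\sqrt D$ then gives
$$\mathbb E\sqrt{|X|^2-r}\ge\sqrt D\,(1-CD^{-1/4}).$$

Given $X$, the variables $\langle X,W_j\rangle$ are jointly Gaussian, and their pairwise differences have variance at least $2\sigma^2(|X|^2-r)$. The maximum of $n$ independent standard normals has mean $\sqrt{2I}-(\ln I+O(1))/(2\sqrt{2I})$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\max_j\langle X,W_j\rangle\ge2I-\tfrac12\ln I-C.$$
Substituting into the last form of (4) yields $\mathbb E\,T\ge I-\frac12\ln I-C$, as required.

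*Proof when $n>D^6$.* Fix a small universal $\zeta\le1/2$, and call $x$ *typical* if $||x|^2-D|\le\zeta D$. Put $\alpha(x)=\sigma^2(|x|^2-D)/2$. Then $\mathbb E\,\alpha(X)^2\le v/2$, and $|\alpha|\le\zeta v/2$ for typical $x$.

*Step 1: one window.* Fix a typical $x$, and let $\psi(\theta)=\ln\mathbb E\,e^{\theta\iota(x,W_1)}$. Since $d+\sigma^2=1$, we have $\psi(1)=0$. Under the law $\Pr_\theta$ tilted by $e^{\theta\iota}$, the vector $x-W_1$ is distributed as $(d/b)x-\sigma\sqrt{d/b}\,G$, where $b=d+\theta\sigma^2$. Hence
$$\psi'(1)=I+\alpha,\qquad\psi''(\theta)=\frac{\sigma^2d|x|^2}{b^3}+\frac{\sigma^4D}{2b^2}\in[cv,Cv]\quad\text{for }\theta\in[\tfrac12,2].$$

Let $t=t_0-s$ with $0\le s\le\zeta v$. Then $|t-\psi'(1)|\le2\zeta v$. For small $\zeta$, there is thus a $\theta\in[\frac12,2]$ with $\psi'(\theta)=t$ and $|\theta-1|\le C|t-\psi'(1)|/v$. Taylor's theorem gives
$$0=\psi(1)\le\psi(\theta)+(1-\theta)t+Cv(1-\theta)^2 .$$
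By Berry–Esseen, $\Pr_\theta(t\le\iota\le t+C_0)\ge1/\sqrt v$ for a large universal $C_0$. So $q=\Pr(\iota(x,W_1)\ge t)$ satisfies $q\ge c\,e^{\psi(\theta)-\theta t}/\sqrt v$. Since $ne^{-t}=\sqrt v\,e^s$ and $(\ln v)^2/v$ is bounded,
$$nq\ge c\,e^{s-C_1(\alpha^2+s^2)/v}\ge c\,e^{3s/4-C_1\alpha^2/v}. \tag{6}$$
Here $C_1$ does not depend on $\zeta$, and we take $\zeta\le1/(4C_1)$.

*Step 2: overlapping windows.* Define
$$\Gamma(x)=\sum_{j=1}^{D-1}\mathbb E\exp\big(\tfrac12\iota(x,W_1)+\tfrac12\iota(x,W_{1+j})\big).$$
Averaged over $x=X$, the $j$-th term equals $\mathbb E\exp(-|W_1-W_{1+j}|^2/(8d))$. Integrate out the entries of $W_{1+j}$ from last to first. Each contributes a factor of at most $(1+\sigma^2/(4d))^{-1/2}$, whatever the earlier entries are. By the weighted AM–GM inequality,
$$1+\frac{\sigma^2}{4d}=\frac34+\frac1{4d}\ge d^{-1/4}.$$
So each term is at most $d^{D/8}=n^{-1/4}$, and
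$$\sqrt v\;\mathbb E\,\Gamma(X)\le D^{3/2}n^{-1/4}\le1. \tag{7}$$

*Step 3: second moment.* Disjoint windows are independent. Given $x$, the number of windows with score at least $t$ therefore has mean $nq$ and variance at most $nq+2ne^{-t}\Gamma(x)$. By Chebyshev's inequality and (6),
$$\Pr(T<t_0-s\mid X=x)\le H(x)e^{-s/2},\qquad H=C(1+\sqrt v\,\Gamma)\,e^{2C_1\alpha^2/v}\ge1, \tag{8}$$
for typical $x$ and $0\le s\le\zeta v$. By (7), $\mathbb E\ln H(X)\le C$.

Let $\mathcal E$ be the event that $X$ is atypical or $T<t_0-\zeta v$. For typical $x$ we have $2C_1\alpha^2/v\le\zeta v/8$. So (7), (8) and chi-square tails give $\Pr(\mathcal E)\le Ce^{-cv}$. Since $\int_0^\infty\min(1,He^{-s/2})\,ds=2+2\ln H$,
$$\mathbb E(t_0-T)_+\le C+\big(\Pr(\mathcal E)\;\mathbb E(I-T)_+^2\big)^{1/2}.$$
It remains to show that $\mathbb E(I-T)_+^2\le Cv^2$.

*Step 4: a crude bound.* If $d\ge1/2$, this follows from $T\ge\iota(X,W_1)$ and the last form of (4).

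Suppose $d<1/2$, so that $\sigma^2>1/2$ and $D\le2v$. Let $F$ be the distribution function of $|x-W_1|$. For $r\le\sqrt D$, the ball of radius $r$ about $x$ contains a cube of volume $(2r/\sqrt D)^D$. On this ball, the density of $W_1$ is at least $(2\pi)^{-D/2}e^{-2|x|^2-2D}$. Hence
$$F(r)\ge(r/\rho)^D,\qquad\rho=10\sqrt D\,e^{2|x|^2/D}.$$
Markov's inequality also gives $F^{-1}(u)\le\sqrt{(|x|^2+D)/(1-u)}$. Use the first bound when $\rho u^{1/D}\le\sqrt D$ and the second otherwise. In both cases,
$$F^{-1}(u)\le10\sqrt D\,e^{3|x|^2/D}\,u^{1/D}(1-u)^{-1/2}.$$

There are $n'=\lceil n/D\rceil$ disjoint windows. The distance from $x$ to the nearest of them is distributed as $F^{-1}(U)$, where $U$ is the minimum of $n'$ independent uniform variables on $[0,1]$. We have
$$\mathbb E\,U^{8/D}\le(n')^{-8/D}\le Cd^4,\qquad\mathbb E(1-U)^{-4}\le C,\qquad\mathbb E\,e^{12|X|^2/D}\le C.$$
By Cauchy–Schwarz, $\mathbb E\min_j|X-W_j|^4\le CD^2d^2$. Since $I-T\le\min_j|X-W_j|^2/(2d)$, the bound follows. ∎

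**Proof of Theorem 4.** Choose an integer $B$ such that $\ln B$ is at least the sum of the constants in Lemmas 2 and 3. If $D<\max(D_1,B)$, store an optimal codebook without overlap, using $KD=O(K)$ entries.

Otherwise, replace $K$ by $\max(K,D)$, which can only decrease $V_K$. Take $n=BK$, so that $K\ge\sqrt n$. By the two lemmas, the random string has expected maximum score at least that of every $K$-point codebook. Hence some string of length $BK+D-1$ has distortion at most $V_K$. ∎
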